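# EXPONENTIAL-HORIZON ROUNDING AND APPROXIMATION THRESHOLDS FOR ORTHANT-SUBMODULAR MAXIMIZATION ON $p$-SYSTEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-label maximization on a $p$-system loses value both to blocked elements and to harmful labels. We determine the combined loss asymptotically. For orthant-submodular, $r$-wise monotone objectives and $p\ge3$, the optimal approximation coefficient is $(1+o(1))(1-e^{-\tau})/p$ as $p+r\to\infty$, where $e^\tau-1-\tau=p/(r-1)$. The best previous algorithm, Random-root, is therefore asymptotically optimal exactly when $r=o(p)$, and loses a factor $\sqrt2$ when $r/p\to\infty$. For fixed $r$ the optimal factor is $p+r-o(1)$. For nonnegative objectives the dependence on $r$ disappears: we attain factor $p+4+O(1/p)$ with no monotonicity assumption, and the constant $4$ is optimal. All the algorithms come from one rounding theorem. It turns a point of the independence polytope into an independent set whose expected value matches that of a random sample stopped at an exponential time, for any real-valued submodular function.

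## 1 INTRODUCTION

Assigning data to experts, or sensor types to sites, requires choosing both a feasible set of elements and their labels. Overlapping quotas make the feasible sets a $p$-system. Orthant submodularity expresses diminishing returns, and $r$-wise monotonicity limits how harmful a label can be. The case $r=2$ is $k$-submodularity (Ward and Živný, 2016).

The best known algorithm for this model is Random-root (Anonymous, 2026), with coefficient
$$R(p,r)=\frac{2}{p+1+\sqrt{(p-1)^2+4pr}}.$$
Its label rule is optimal for a single greedy step. That leaves open how much of its loss is inherent in the problem. We give algorithms and oracle lower bounds that match whenever $p$ or $r$ is large (Table 1).

Table 1: Approximation factors (reciprocal coefficients) on $p$-systems, $p\ge3$. Entries with $\sim$ hold up to a factor $1+o(1)$.

| Objective and regime | Random-root | Algorithm here | Lower bound here |
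|---|---|---|---|
| Signed, fixed $r$, $p\to\infty$ | $p+r-o(1)$ | none needed | $p+r-o(1)$ |
| Signed, $r=p\to\infty$ | $\sim1.618p$ | $\sim1.466p$ | $\sim1.466p$ |
| Signed, $r/p\to\infty$ | $\sim\sqrt{pr}$ | $\sim\sqrt{pr/2}$ | $\sim\sqrt{pr/2}$ |
| Nonnegative, $r\to\infty$ | $\sim\sqrt{pr}$ | $p+4+O(1/p)$ | $p+4-O(1/p)$ |

**Related work.** On $p$-systems, greedy has factor $p+1$ for monotone submodular functions (Fisher et al., 1978), and Ye et al. (2025) obtain $p+2$ for $k$-submodular functions. Badanidiyuru and Vondrák (2014) prove an oracle lower bound of $p$, which Feldman et al. (2017) raise to about $p+1/2$. For nonnegative submodular set functions, Han et al. (2021) obtain $(1+\sqrt p)^2$. Recent work on $k$-submodular maximization treats matroids and knapsacks (Chen et al., 2026; Aggarwal, 2026; Wang et al., 2026) and the unconstrained threshold (Chen, 2026). Contention resolution (Chekuri et al., 2014) rounds under many constraints, but its guarantees require nonnegative objectives.

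Several ingredients are borrowed. Blocked elements are charged by the usual deadline argument (Fisher et al., 1978; Călinescu et al., 2011). Our discounted index and its running minimum are modeled on Gittins (1979) and Weber (1992), and related prices appear in online matching with concave returns (Devanur and Jain, 2012). We use the categorical extension of Zhou et al. (2025), and we remove linear error terms by online learning, following Pedramfar and Aggarwal (2024) and Aggarwal (2026). Section 5.2 adapts the decreasing comparison weight of Anonymous (2026). The lower bounds combine a hidden independent set (Badanidiyuru and Vondrák, 2014) with symmetry-gap objectives (Vondrák, 2013) and hidden labels (Iwata et al., 2016).

**Technical overview.** A $p$-system behaves like a random budget, roughly exponential with mean $1/p$. For rounding, every element receives a hidden arrival time. We repeatedly probe the element whose discounted future marginal is largest. A failed probe can raise other indices, but a maximum principle shows that the largest index essentially never rises. It therefore serves as a descending price, which is what deadline charging needs. The optimization algorithms give risky labels to early arrivals and safe labels to late ones. Conversely, we construct a $p$-system that forces nearly exponential budgets on many copies of a hard objective.

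## 2 Problem formulation and main results

Let $|V|=n$. A labeling $s\in\{0,\dots,k\}^V$ has support $\{e:s_e\ne0\}$, and $s\preceq t$ means that $t$ extends $s$. For $s_e=0$, let $\Delta_{e,j}f(s)$ be the gain from giving $e$ the label $j\in[k]$. The objective is *orthant submodular* (OSM) if these gains are nonincreasing under $\preceq$. It is *$r$-wise monotone* if
$$\sum_{j\in J}\Delta_{e,j}f(s)\ge0\qquad(J\subseteq[k],\ |J|=r).\tag{1}$$

We study two classes. The *signed class* is that of Anonymous (2026): real-valued, OSM and $r$-wise monotone, with $2\le r\le k$, normalized by $f(\mathbf 0)=0$. The *nonnegative class* consists of all OSM functions $f\ge0$.

Feasible supports form a downward-closed family $\mathcal I$, which we may assume contains all singletons. It is a *$p$-system* if, inside every $W\subseteq V$, the sizes of maximal independent sets are within a factor $p$. Let $o$ be an optimal feasible labeling and $M=f(o)$. An algorithm has *coefficient* $a$, or *factor* $1/a$, if its feasible output satisfies $\mathbb Ef(Y)\ge aM$. It may query $f$ on any labeling and test any set for independence. Polynomial time means polynomially many queries, real arithmetic operations and random draws in $n,k,p$ and $1/\varepsilon$. Implied constants are absolute unless stated otherwise.

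Let $\tau>0$ and $\Gamma$ be given by
$$e^\tau-1-\tau=\frac p{r-1},\qquad \Gamma=\Gamma(p,r)=\frac{1-e^{-\tau}}p.\tag{2}$$

**Theorem 2.1 (Signed threshold).** *Let $p\ge3$ and $k\ge r\ge2$. On the signed class:*

*(a) A polynomial-time algorithm has coefficient $\big(1-O(\min\{p^{-1/2}\log p,\ (p/r)^{1/4}\})\big)\Gamma$.*

*(b) Every algorithm with polynomially many queries has coefficient at most $\big(1+O(\min\{1/p,\ \sqrt{p/r}\})\big)\Gamma$.*

*(c) For fixed $r$, every such algorithm has factor at least $p+r-O_r(p^{-1}\log p)$.*

The errors in (a) and (b) vanish as $p+r\to\infty$. Since $1/R(p,r)\le p+r$, part (c) shows that for fixed $r$ Random-root is optimal up to an additive $o(1)$.

Random-root is not optimal once $r$ is comparable to $p$. If $p\to\infty$ and $r/p\to\theta\in(0,\infty)$, then $pR$ tends to the positive root of $a(1+\theta a)=1$. The limit $a=1-e^{-\tau}$ of $p\Gamma$ satisfies $a(1+\theta a)>1$, because this inequality reduces to $e^{-\tau}>1-\tau$. For $r\ge p$, expanding (2) gives
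$$\Gamma=\big(1+O(\sqrt{p/r})\big)\sqrt{2/(pr)},\tag{3}$$
so $\Gamma/R\to\sqrt2$ as $r/p\to\infty$.

**Theorem 2.2 (Nonnegative threshold).** *Let $p\ge3$. On the nonnegative class, for every $k$, a polynomial-time algorithm has coefficient $\frac{p-2}{p(p+2)}-\varepsilon$, and hence factor $p+4+O(1/p)$. Conversely, there is $r_0(p)$ such that for $k\ge r\ge r_0(p)$, every algorithm with polynomially many queries has factor at least $p+4-O(1/p)$, even on objectives that belong to both classes.*

Both algorithmic statements rest on a result about ordinary set functions.

**Theorem 2.3 (Exponential-horizon rounding).** *Let $\mathcal I$ be a $p$-system with $p\ge2$, and let $x\in\operatorname{conv}\{\mathbf 1_O:O\in\mathcal I\}$. Let $h:2^V\to\mathbb R$ be submodular with marginals in $[-\Lambda,\Lambda]$. For independent unit exponentials $T$ and $(E_e)_{e\in V}$, put*
$$X=\Big\{e:\ E_e\le \frac{x_e}{p-x_e}\,T\Big\}.$$
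*Given $x$, $\Lambda$ and the oracles, a polynomial-time algorithm returns $A\in\mathcal I$ with $\mathbb Eh(A)\ge\mathbb Eh(X)-\varepsilon\Lambda$.*

Here $\Pr(e\in X)=x_e/p$. The algorithm needs no convex decomposition of $x$, and $h$ need not be monotone or nonnegative.

**The categorical extension.** Let $\mathcal P=\{z\in\mathbb R_{\ge0}^{V\times k}:\sum_jz_{ej}\le1\text{ for all }e\}$, and identify labelings with vertices of $\mathcal P$. Let $\mathcal F(z)$ be the expected value of $f$ when each element is labeled independently according to its row $z_e$. The derivative $\partial_{ej}\mathcal F(z)$ is the expected marginal of $(e,j)$. Thus OSM makes $\nabla\mathcal F$ coordinatewise nonincreasing, $\mathcal F$ is concave along nonnegative directions, and
$$\langle\nabla\mathcal F(z'),z'-z\rangle\le\mathcal F(z')-\mathcal F(z)\le\langle\nabla\mathcal F(z),z'-z\rangle\qquad(z\le z').\tag{4}$$
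In the signed class every gradient row satisfies (1). The subscript $+$ denotes the coordinatewise positive part.

Let $D\le M$ be the best value of a labeling with at most one element. In both classes all marginals lie in $[-\Lambda,\Lambda]$ for $\Lambda=(n+k)D$. If $D=0$ the empty labeling is optimal, so assume $D>0$.

## 3 Index rounding on $p$-systems

We prove a stronger form of Theorem 2.3, in which an element may also be selected for a fixed *reserve value*.

Fix $h$ as in that theorem, a vector $y\in[0,1/2]^V$, reserves $c\in[0,\Lambda]^V$ and a horizon $U\ge1$. Give each element independent *main* and *reserve* arrival times, both exponential with rate $\lambda_e=y_e/(1-y_e)\le1$. Let $X(v)$ and $X'(v)$ contain the elements whose main and reserve times, respectively, are at most $v$. Write $h(e\mid S)=h(S+e)-h(S)$ and
$$m_e(v)=\mathbb E\,h(e\mid X(v)-e).$$
Throughout, $T$ and $T_e$ are auxiliary exponential variables of rates $1$ and $1+\lambda_e$.

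**Proposition 3.1.** *In time polynomial in $n$, $U$ and $1/\varepsilon$, Algorithm 1 returns disjoint sets $A\subseteq X(U)$ and $N\subseteq X'(U)$ with $A\cup N\in\mathcal I$, and prices $\pi\in[0,\Lambda]^V$. For every $O\in\mathcal I$,*
$$\mathbb E[h(A)-h(\varnothing)+c(N)]\ge\sum_ey_e\,\mathbb E\big[\mathbf 1[T_e\le U]\max\{m_e(T_e),c_e\}\big]+\mathbb E\Big[\frac{\pi(O)}p-\langle\pi,y\rangle\Big]-\varepsilon\Lambda.\tag{5}$$

### 3.1 The index rule

Divide $[0,U]$ into $H$ slots of length $\delta=\Theta(\varepsilon/n^2)$, with a small enough constant. A *probe* reveals whether one of an element's two arrival times lies in its next unexamined slot. It succeeds with probability $a_e=1-e^{-\lambda_e\delta}\le\delta$. Let $u_e$ and $u'_e$ count the main and reserve probes of $e$.

Put $\gamma_e=a_e/y_e\le2\delta$, with $\gamma_e=\delta$ if $y_e=0$. Let $I_e$ be geometric on $\{1,2,\dots\}$ with parameter $\gamma_e$. Given the history $\mathcal H$, define
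$$w_e(i)=\mathbf 1[i\le H]\ \mathbb E[h(e\mid X(i\delta)-e)\mid\mathcal H],\qquad \hat c_e=c_e\Pr(I_e\le H-u'_e).$$
The *index* of $e$ is
$$Z_e=\mathbb E_{I_e}\max\{w_e(u_e+I_e),\hat c_e\}\in[0,\Lambda].$$
By submodularity, $\max\{w_e(i),\hat c_e\}$ is nonincreasing in $i$. The outcomes of $e$'s own probes do not affect $w_e$.

Given $\mathcal H$, the arrival times remain independent and have known laws, so fresh samples estimate each $w_e(i)$. Put $\eta=\delta\Lambda/H$. There are at most $2nH$ probes. By Hoeffding's inequality, polynomially many samples make all estimates accurate to $\eta$, except with probability $\eta/\Lambda$. Call such a run *accurate*. Tildes denote estimated quantities. An element is *active* if it is unselected and can be added to $A\cup N$.

**Algorithm 1** Index rounding

1. Set $A=N=\varnothing$, $u=u'=\pi=0$ and $\bar\pi=\Lambda$.
2. While some element is active:
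   - Choose an active $e$ maximizing $\widetilde Z_e$, and set $\bar\pi\leftarrow\min\{\bar\pi,\widetilde Z_e\}$.
   - If $\widetilde w_e(u_e+1)>\hat c_e$, make a main probe of $e$, and add $e$ to $A$ on success.
   - Otherwise, if $u'_e<H$, make a reserve probe of $e$, and add $e$ to $N$ on success.
   - Otherwise leave the loop.
   - Give price $\bar\pi$ to every element that has just become inactive.
3. Return $A,N,\pi$.

### 3.2 A maximum principle

Let $Z_e^t$ be the index before step $t$, and let $Z_*^t$ be the largest active index at that time.

**Lemma 3.2 (Shift monotonicity).** *Suppose that during steps $t,\dots,t'-1$ element $e$ receives $d$ main probes and no element receives more. Then $Z_e^{t'}\le Z_e^t$.*

*Proof.* For $b\ne e$, let $\phi(i)$ and $\phi'(i)$ be the conditional probabilities of $b\in X(i\delta)$ at times $t$ and $t'$. Let $u$ be the main counter of $b$ at time $t$. We claim that $\phi'(i+d)\ge\phi(i)$.

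If a main probe of $b$ succeeded before $t$, then $\phi'=\phi$ is nondecreasing. Otherwise $\phi(i)=1-(1-a_b)^{(i-u)_+}$. If none succeeds before $t'$, then $\phi'$ has the same form with a counter at most $u+d$. If one succeeds in between, its slot is at most $u+d$, so $\phi'(i+d)=1$ whenever $\phi(i)>0$. This proves the claim.

By independence and submodularity, $w_e(i+d)_+$ at time $t'$ is at most $w_e(i)_+$ at time $t$. The counter $u_e$ has advanced by $d$, and $\hat c_e\ge0$ has not increased. □

**Lemma 3.3 (Maximum principle).** *In an accurate run, $Z_*^{t'}\le Z_*^t+2n(\delta\Lambda+\eta)$ whenever $t\le t'$.*

*Proof.* A reserve probe raises no index. A main probe does not raise the probed element's index, and a successful one raises no other index. A failed main probe conditions on an event of probability at least $1-\delta$, so it raises each index by at most $2\delta\Lambda$.

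We show that the increase is at most $2j(\delta\Lambda+\eta)$ if at most $j$ elements receive main probes during steps $t,\dots,t'-1$. This is clear if there are no main probes. Otherwise let $d\ge1$ be the largest number received by one element, and let $t''$ be the first step at which some element $e$ receives its $d$-th. Lemma 3.2, applied with $d-1$, gives $Z_e^{t''}\le Z_e^t\le Z_*^t$. Since $e$ was chosen, $Z_*^{t''}\le Z_e^{t''}+2\eta$. Therefore $Z_*^{t''+1}\le Z_*^t+2(\delta\Lambda+\eta)$. Element $e$ receives no further main probe before $t'$, so induction on $j$ applies from $t''+1$. □

### 3.3 Prices and value

*Proof of Proposition 3.1.* Write $S=A\cup N$.

*Prices.* For $\theta>0$, let $S_\theta$ and $O_\theta$ contain the elements of $S$ and $O$ priced at least $\theta$. Since $\bar\pi$ never increases, each element of $O_\theta\setminus S_\theta$ is blocked by a subset of $S_\theta$. Thus $S_\theta$ is maximal independent in $S_\theta\cup O_\theta$, and $|O_\theta|\le p|S_\theta|$. Integrating over $\theta$ gives, in every run,
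$$\pi(O)\le p\,\pi(S).\tag{6}$$

Let $Z_e^{\rm end}$ be the index just after $e$ becomes inactive, or at termination if it stays active. In an accurate run, Lemma 3.3 keeps $\bar\pi$ within $O(n\delta\Lambda)$ of the largest active index at every step. If the loop is left early, the chosen index is at most $\eta$, so every active index is at most $3\eta$. Hence
$$Z_e^{\rm end}\le\pi_e+O(n\delta\Lambda)\qquad(e\in V).\tag{7}$$

*One step.* Let $Z_e$ and $Z'_e$ be the indices of an active element before and after a step. If another element is probed, each $w_e(i)$ takes a martingale step. Convexity of the maximum gives $\mathbb E[Z'_e\mid\mathcal H]\ge Z_e$.

If $e$ is probed, put $v=w_e(u_e+1)$ for a main probe and $v=c_e$ for a reserve probe. With accurate estimates,
$$Z_e\le\gamma_ev+(1-\gamma_e)Z'_e+\eta.\tag{8}$$
For a main probe this follows from $Z_e=\gamma_e\max\{v,\hat c_e\}+(1-\gamma_e)Z'_e$ and $\hat c_e\le v+\eta$. For a reserve probe it follows from $Z_e\le\hat c_e+\eta$ and $\hat c_e=\gamma_ec_e+(1-\gamma_e)\hat c'_e$, where the updated value $\hat c'_e$ is at most $Z'_e$.

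One consequence of (8) is $Z'_e\ge Z_e-O(\delta\Lambda)$. So in an accurate run every selected element also satisfies $Z_e^{\rm end}\ge\pi_e-O(n\delta\Lambda)$.

The index $Z'_e$ does not depend on the outcome of the probe, which succeeds with probability $y_e\gamma_e$. Multiplying (8) by $y_e$ therefore gives
$$y_eZ_e\le\mathbb E\big[y_eZ'_e+\mathbf 1[\text{success}](v-Z'_e)\mid\mathcal H\big]+\eta.$$

Sum over the steps during which $e$ is active, and let $v_e$ be the value of $v$ at its successful probe. Element $e$ is probed at most $2H$ times. The errors $\eta$ and the inaccurate runs thus contribute $O(H\eta)=O(\delta\Lambda)$ in expectation. The two bounds on $Z_e^{\rm end}$ yield
$$y_eZ_e^1\le\mathbb E\big[y_e\pi_e+\mathbf 1[e\in S](v_e-\pi_e)\big]+O(n\delta\Lambda).\tag{9}$$

*Realized value.* For $e\in A$, let $i_e$ be its arrival slot. Given the history, a probe of $e$ is independent of the other elements' arrival times. Hence
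$$\mathbb E\sum_{e\in A}v_e=\mathbb E\sum_{e\in A}h(e\mid X(i_e\delta)-e)\le\mathbb E[h(A)-h(\varnothing)].$$
For the inequality, order $A$ by arrival slot and use submodularity. For $e\in N$ we have $v_e=c_e$.

*Initial indices.* The function $\varphi_e(v)=\mathbf 1[v\le U]\max\{m_e(v),c_e\}$ is nonincreasing, with values in $[0,\Lambda]$. Initially $\hat c_e=c_e\Pr(I_e\le H)$, so
$$Z_e^1\ge\hat c_e+\mathbb E(w_e(I_e)-c_e)_+=\mathbb E\varphi_e(\delta I_e).$$
Since $(1-e^{-\lambda\delta})/\lambda$ decreases in $\lambda$, we have $\gamma_e\ge1-e^{-(1+\lambda_e)\delta}$. Thus $\delta I_e$ is stochastically at most $T_e+\delta$. By memorylessness,
$$Z_e^1\ge\mathbb E\varphi_e(T_e+\delta)\ge\mathbb E\varphi_e(T_e)-2\delta\Lambda.$$
Summing (9) over $e$ and applying (6) proves (5), with total error $O(n^2\delta\Lambda)$. □

*Proof of Theorem 2.3.* Take $y=x/p$, $c=0$ and $U=1+\ln(n/\varepsilon)$. Averaging (5) over a convex decomposition of $x$ cancels the price term. The set $X$ has the law of $X(T)$, and
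$$\mathbb Eh(X(T))-h(\varnothing)=\int_0^\infty e^{-v}\sum_e\lambda_ee^{-\lambda_ev}m_e(v)\,dv=\sum_ey_e\,\mathbb Em_e(T_e).$$
Truncating at $U$ costs at most $\varepsilon\Lambda$. Return $A$ and rescale $\varepsilon$. □

## 4 From rounding to optimization

### 4.1 Learning the fractional point

We cannot optimize over the independence polytope. Instead we let $x$ range over $\mathcal P$ and treat the price term in (5) as a linear loss.

For quantities depending on $x\in\mathcal P$, write $a\gtrsim b$ if, for every $\varepsilon>0$,
$$a\ge b+\mathbb E\langle g,o-x\rangle-\varepsilon\Lambda$$
for some random matrix $g$ that is computable in polynomial time without knowing $o$. We require its entries to be bounded by a polynomial multiple of $\Lambda$. Such inequalities can be chained, added, and scaled by polynomially bounded positive numbers. If the coefficients of an affine function of $o$ can be estimated by sampling, then $o$ and $x$ may be interchanged in it under $\gtrsim$.

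**Lemma 4.1.** *Suppose that for every $x\in\mathcal P$ a polynomial-time procedure returns a feasible $Y$ with $\mathbb Ef(Y)\gtrsim aM$. Then coefficient $a-\varepsilon$ is attainable in polynomial time.*

*Proof.* Run projected gradient descent on $\mathcal P$ for $K$ rounds. Call the procedure at each iterate $x_t$, and use its matrix $g_t$ as the loss vector. Zinkevich (2003) gives $K^{-1}\sum_t\langle g_t,x_t-o\rangle=O(B\operatorname{diam}(\mathcal P)/\sqrt K)$ for every sequence with $\|g_t\|_2\le B$. Average the assumed inequalities and return the best output. Since $\Lambda\le(n+k)M$, a polynomial $K$ suffices. □

Given $x$, put
$$s_e=\sum_jx_{ej},\qquad\hat x_e=\frac{x_e}{s_e},\qquad y_e=\frac{s_e}p,\qquad\lambda_e=\frac{s_e}{p-s_e}.$$
A normalized zero row is an arbitrary distribution. For label distributions $q_e$ and reserves $c_{ej}\in[0,\Lambda]$, define $z_e(v)=(1-e^{-\lambda_ev})q_e$ and
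$$\Psi=\sum_{e,j}y_eq_{ej}\,\mathbb E\big[\mathbf 1[T_e\le U]\max\{\partial_{ej}\mathcal F(z(T_e)),c_{ej}\}\big].$$

Draw labels $\ell_e\sim q_e$ independently, and let $\ell_S$ be their restriction to $S$. Apply Proposition 3.1 to $h(S)=f(\ell_S)$, with $c_e=c_{e\ell_e}$ and $O=\operatorname{supp}(o)$. The price term is linear in $o-x$. Jensen's inequality over the other elements' labels gives
$$\mathbb E[f(\ell_A)+c(N)]\gtrsim f(\mathbf 0)+\Psi.\tag{10}$$
When $c=0$ we may take $U=\infty$ in $\Psi$, since a logarithmic horizon loses at most $\varepsilon\Lambda$.

We use two properties of $\Psi$. First, each integrand is nonincreasing in time, so replacing $T_e$ by $T$ cannot increase it. Second, $\frac d{dv}\mathcal F(z(v))$ is at most the nonnegative function $\sum_e\lambda_ee^{-\lambda_ev}\langle q_e,\nabla_e\mathcal F(z(v))_+\rangle$. The integral of this function against $e^{-v}$ on $[0,U]$ is at most $\Psi$. Hence, for $\sigma\le U$,
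$$\int_0^\sigma e^{-v}\big(\mathcal F(z(v))-f(\mathbf 0)\big)dv\le\Psi,\qquad\mathcal F(z(\sigma))-f(\mathbf 0)\le e^\sigma\Psi.\tag{11}$$

### 4.2 Nonnegative objectives

*Proof of the guarantee in Theorem 2.2.* If all row sums of $z\in\mathcal P$ are at most $t>0$, then
$$\langle o,\nabla\mathcal F(z)_+\rangle+2\mathcal F(z)\ge(1-2t)M.\tag{12}$$
This is a labeled form of the sampling argument of Buchbinder et al. (2014). It is trivial for $t\ge1/2$. Otherwise $o/2+z/(2t)\in\mathcal P$, so concavity and nonnegativity give
$$\mathcal F(o/2+z)\ge(1-2t)\mathcal F(o/2)\ge(1-2t)M/2.$$
Applying (4) to $z\le o/2+z$ proves (12).

Use (10) with $q=\hat x$, $c=0$ and $U=\infty$, and return $Y=\ell_A$. The row sums of $z(T)$ are at most $1-e^{-T/(p-1)}$, which has mean $1/p$. The two properties of $\Psi$, followed by (12), give
$$(p+2)(f(\mathbf 0)+\Psi)\ge\mathbb E\big[\langle x,\nabla\mathcal F(z(T))_+\rangle+2\mathcal F(z(T))\big]\gtrsim(1-2/p)M.$$
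Lemma 4.1 completes the proof. □

## 5 Attaining the signed threshold

In this section $f$ belongs to the signed class. For a row $g$, let $\bar g_j$ be the mean of its entries other than $g_j$. Apply the bar rowwise to matrices, so that $\langle\bar x,g\rangle=\langle x,\bar g\rangle$. Every row satisfying (1) obeys
$$g_j+(r-1)\bar g_j\ge0,\qquad\sum_j(-g_j)_+\le\frac rk\sum_j(g_j)_+.\tag{13}$$
For the first inequality, average (1) over the $r$-sets containing $j$. For the second, average over the $r$-sets containing all $i<r$ negative entries, and use $(r-i)/(k-i)\le r/k$.

### 5.1 Large $p$: reserves from a background labeling

By (13), if a label harms the optimum, then the other labels of that element are valuable on average. We measure this value against a random background. The background is dense compared with the output, but sparse enough to coexist with most of $o$.

**Proposition 5.1.** *Coefficient $(1-O(p^{-1/2}\log p))\Gamma$ is attainable in polynomial time.*

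*Proof.* Put
$$U=3\ln p,\qquad\zeta=\frac U{p-1},\qquad J=\lceil\sqrt p\rceil,\qquad\xi=1-4J\zeta.$$
We may assume that $p$ is large enough that $\xi\ge1/2$. Given $x$, let
$$d=x+\bar x,\qquad Q=\langle d,\nabla\mathcal F(\zeta d)_+\rangle.$$
Choose $\beta$ uniformly from $\{2\zeta,4\zeta,\dots,2J\zeta\}$ and set
$$c=\big(\overline{\nabla\mathcal F(\beta d)}\big)_+.$$
We treat $c$ as exact, since the error from estimating it is absorbed by $\gtrsim$. Apply (10) with $q=\hat x$. Below, $\Psi$ and $C=\langle x,c\rangle$ are averaged over $\beta$. Monotonicity of the gradient gives $0\le C\le Q$.

*Realizing the reserves.* Let $N'$ contain the elements of $N\setminus X(U)$ with positive reserve. Each element lies in each of $X(U)$ and $X'(U)$ independently, with probability at most $\zeta s_e$. Therefore $\mathbb Ec(N\setminus N')\le\zeta^2Q$.

Draw $\ell'_e$ uniformly from $[k]\setminus\{\ell_e\}$. Let $Y_1$ use $\ell$ on $A$ and $\ell'$ on $N'$. Let $W$ use $\ell$ on $X(U)$ and $\ell'$ on $X'(U)\setminus X(U)$. Then $Y_1\preceq W$, and $W$ has independent rows with probability matrix at most $\zeta d$.

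For the analysis, draw an independent labeling $B$ with probability matrix $\beta d$. Delete the support of $W$ from $B$ to obtain $B^-$, and let $B^+$ combine $B^-$ with $W$. Both have independent rows. Their probability matrices are at least $(\beta-\zeta)d$ and at most $(\beta+\zeta)d$, respectively.

Write $\Delta_e(s)$ for the marginal of $(e,\ell'_e)$ at $s$ with $e$ removed. Since $Y_1\preceq B^+$ and $B^-\preceq B$, OSM gives
$$f(Y_1)\ge f(\ell_A)+\sum_{e\in N'}\Delta_e(B)-\sum_{e\in N'}\big[\Delta_e(B^-)-\Delta_e(B^+)\big].$$
Given $\ell$ and $\beta$, the rounding is independent of $B$ and $\ell'$. The first sum therefore has expectation $\mathbb Ec(N')$.

Each bracket is nonnegative, so the second sum may be extended to $X'(U)\setminus X(U)$. By independence of the rows, its expectation is at most
$$\zeta\,\mathbb E_\beta\big\langle\bar x,\nabla\mathcal F((\beta-\zeta)d)-\nabla\mathcal F((\beta+\zeta)d)\big\rangle=\frac\zeta J\big\langle\bar x,\nabla\mathcal F(\zeta d)-\nabla\mathcal F((2J+1)\zeta d)\big\rangle\le\frac\zeta JQ.$$
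The last step uses $-\bar g_j\le(g_j)_+$ from (13), and monotonicity of the gradient. Thus
$$\mathbb Ef(Y_1)\gtrsim\Psi-(\zeta/J+\zeta^2)Q.$$

To pay for this error, apply (10) again with label distributions $d_e/(2s_e)$, zero reserves and horizon $U$. That path stays below $\zeta d$, so its output satisfies $\mathbb Ef(Y_2)\gtrsim Q/(3p)$. Put $\kappa=3p(\zeta/J+\zeta^2)=O(p^{-1/2}\log p)$. The better labeling $Y$ of $Y_1$ and $Y_2$ satisfies
$$(1+\kappa)\,\mathbb Ef(Y)\gtrsim\Psi.\tag{14}$$

*Comparison with the optimum.* For $v\le U$ we have $z(v)\le vx/(p-1)\le\beta d$, and $\xi o+\beta d\in\mathcal P$. By (13) and monotonicity,
$$\nabla\mathcal F(\xi o+z(v))\ge\nabla\mathcal F(\xi o+\beta d)\ge-(r-1)c.$$
Also $\mathcal F(\xi o)\ge\xi M$ by concavity. Bound $\mathcal F(\xi o+z(v))$ from both sides using (4), and average over $\beta$. This gives
$$\mathcal F(z(v))+\xi\langle o,\nabla\mathcal F(z(v))\rangle\ge\xi M-\frac{r-1}{p-1}\,vC.\tag{15}$$

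For any $\sigma\le U$, bound the maximum in $\Psi$ by the gradient before time $\sigma$ and by the reserve afterwards:
$$p\Psi\ge\int_0^\sigma e^{-v}\langle x,\nabla\mathcal F(z(v))\rangle\,dv+(e^{-\sigma}-e^{-U})C.$$
Replace $x$ by $o$ in the inner product, and apply (15) and (11). We obtain
$$\Big(p+\frac1\xi\Big)\Psi\gtrsim(1-e^{-\sigma})M+C\Big[e^{-\sigma}-e^{-U}-\frac{r-1}{\xi(p-1)}\,e^{-\sigma}(e^\sigma-1-\sigma)\Big].$$

Put $\nu=\xi(1-1/p)^2$, and choose $\sigma$ with $e^\sigma-1-\sigma=\nu p/(r-1)$. Then $\sigma\le\tau\le\ln(2p)$, and the bracket equals $e^{-\sigma}/p-p^{-3}\ge0$. Convexity of $e^t-1-t$ gives $\sigma\ge\nu\tau$, so $1-e^{-\sigma}\ge\nu(1-e^{-\tau})$. Together with (14),
$$\mathbb Ef(Y)\gtrsim\frac{\nu(1-e^{-\tau})}{(p+2)(1+\kappa)}\,M=\big(1-O(p^{-1/2}\log p)\big)\Gamma M.$$
Apply Lemma 4.1. □

### 5.2 Large $r$: a short window of risky labels

When $p$ is bounded, the output can overlap a constant fraction of $o$. We then withdraw the optimal labels gradually from the comparison point. The cost is covered by the fact that an element receiving its optimal label causes no conflict.

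**Proposition 5.2.** *For $p\ge3$, coefficient $(1-O((p/r)^{1/4}))\sqrt{2/(pr)}$ is attainable in polynomial time.*

*Proof.* Put $\alpha=\sqrt{2/(pr)}$ and $\mu=\sqrt{\alpha p}=(2p/r)^{1/4}$. We may assume $\mu\le1/4$. Apply (10) with $c=0$, $U=\infty$ and
$$q_e=\omega_e\hat x_e+(1-\omega_e)\mathbf 1/k,\qquad\omega_e=\alpha(p+s_e)/\mu\le2\mu.$$
Note that $2\lambda_e\le1$ and $\mu\lambda_e\omega_e\hat x_e=\alpha(1+2\lambda_e)x_e$. Define
$$g(\theta)=\nabla\mathcal F(z(\mu\theta))_+,\qquad \rho_e(v)=\frac1k\sum_j\partial_{ej}\mathcal F(z(v))_+,$$
$$P(x')=\int_0^1\sum_e(1+2\lambda_e)\langle x'_e,g_e(\theta)\rangle\,d\theta,\qquad C=\sum_ey_e\,\mathbb E\rho_e(T).$$
On $[0,\mu]$, the density of $T_e$ multiplied by $y_e$ is at least $(1-2\mu)\lambda_e$. Splitting $q_e$ into its two parts gives
$$\Psi\ge(1-2\mu)(\alpha P(x)+C).\tag{16}$$

*The comparison path.* For $\theta\in[0,1)$, put $v=-2\ln(1-\theta)\ge\mu\theta$ and $\xi_e=(1-\theta)^{2\lambda_e}=e^{-\lambda_ev}$. Define two points by their rows:
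$$z^-_e=z_e(\mu\theta)+\xi_eo_e,\qquad z^+_e=z_e(v)+\xi_eo_e.$$
Both lie in $\mathcal P$, and $z^-\le z^+$. With $K(\theta)=\mathcal F(z^-)$, integration by parts and (4) give
$$M=K(0)=\int_0^1\big[K-(1-\theta)K'\big]d\theta,\qquad K\le\mathcal F(z(\mu\theta))+\sum_e\xi_e\langle o_e,g_e\rangle.\tag{17}$$

Write $a=\nabla\mathcal F(z^-)\le g$. Each row of $a$ has nonnegative sum, so the uniform part of $q_e$ does not decrease $K$. Hence
$$-K'\le\sum_e\big\langle|\xi'_e|\,o_e-\kappa_ex_e,\ a_e\big\rangle,\qquad \kappa_e=\alpha(1+2\lambda_e)e^{-\lambda_e\mu\theta}.$$
We have $|\xi'_e|\ge2\lambda_e\ge2s_e/p\ge\kappa_es_e$. The optimal label of $e$, if it has one, therefore has a coefficient in $[0,|\xi'_e|]$. It contributes at most $|\xi'_e|\langle o_e,g_e\rangle$.

Number the labels of $e$ so that $x_{e1}\ge x_{e2}\ge\cdots$. Every label $j$ other than the optimal one satisfies
$$x_{ej}\le\chi_e(o):=x_{e1}-(x_{e1}-x_{e2})o_{e1}.$$
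The row $\nabla_e\mathcal F(z^+)$ lies below both $a_e$ and $\nabla_e\mathcal F(z(v))$. Applying (13) to it gives $\sum_j(-a_{ej})_+\le r\rho_e(v)$. The other labels thus contribute at most $\kappa_e\chi_e(o)\,r\rho_e(v)$.

Substitute these bounds in (17). Use (11) together with
$$\xi_e+(1-\theta)|\xi'_e|\le1+2\lambda_e,\qquad\int_0^1(1-\theta)\rho_e(v)\,d\theta=\tfrac12\mathbb E\rho_e(T).$$
The result is
$$M\le e^\mu\Psi+P(o)+\frac{\alpha r}2\sum_e(1+2\lambda_e)\chi_e(o)\,\mathbb E\rho_e(T).\tag{18}$$

*Replacing $o$ by $x$.* The right side of (18) is affine in $o$. Its value at $x$ involves
$$\chi_e(x)\le x_{e1}(1+s_e-2x_{e1})\le\frac{s_e}{1+s_e}.$$
For $s_e\le1/3$, the middle expression is at most $s_e(1-s_e)$. Otherwise it is at most $(1+s_e)^2/8$, and $(1+s)^3\le8s$ on $[1/3,1]$ by convexity and the endpoint values.

Since $p\ge2+s_e$, we also have $1+2\lambda_e=(p+s_e)/(p-s_e)\le1+s_e$. Therefore $(1+2\lambda_e)\chi_e(x)\le py_e$. Multiply (18) by $\alpha$, and use $\alpha^2pr=2$ and (16):$$\Big(\alpha e^\mu+\frac1{1-2\mu}\Big)\Psi\ge\alpha e^\mu\Psi+\alpha P(x)+C\gtrsim\alpha M.$$
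Since $\alpha\le\mu$, the claim follows from (10) and Lemma 4.1. □

*Proof of Theorem 2.1(a).* Use whichever of Propositions 5.1 and 5.2 gives the larger coefficient, and apply (3). □

## 6 Oracle lower bounds

### 6.1 A $p$-system that forces unequal budgets

Fix $p'\in(1,p)$ and put $t_0=p'^{-2}$. Define $b(t)=t$ on $[0,t_0]$, $b(t)=1/p'$ for $t\ge1$, and
$$b(t)=\frac1{p'}\Big[1-(1-p't_0)\Big(\frac{1-t}{1-t_0}\Big)^{p'}\Big]\qquad(t_0\le t\le1).$$
This function is concave and nondecreasing. Its left derivative satisfies
$$(1-t)b'(t)\ge1-p'b(t)\qquad(0<t\le1).\tag{19}$$

Let $V$ consist of $L$ blocks $V_1,\dots,V_L$, and let $O$ contain $L$ elements of each block. For a set $S$, write $n_i=|S\cap V_i|$. Put $B_j=L^2b(j/L)$ and
$$\mathcal J=\Big\{S:\ \sum_i\min\{n_i,j\}\le B_j\ \text{ for all integers }j\ge1\Big\},\qquad\mathcal I=\mathcal J\cup2^O.$$
Every member of $\mathcal J$ has size at most $L^2/p'$. Every set of size at most $t_0L^2$ belongs to $\mathcal J$.

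**Lemma 6.1.** *For sufficiently large $L$, the family $\mathcal I$ is a $p$-system.*

*Proof.* Let $S\ne W$ be maximal independent in $W$. Then $|S|>t_0L^2-1$, so $p|S|\ge L^2/p'$ for large $L$. It remains to prove $|O\cap W|\le p|S|$. If $S\notin\mathcal J$, maximality gives $S=O\cap W$.

Suppose $S\in\mathcal J$. Choose $e\in W\setminus S$ in a block with $n_i$ as large as possible. Adding $e$ violates a constraint at some level $j$ greater than that count, and $\sum_i\min\{n_i,j\}>B_j-1$. If $j\ge L$, then $p|S|\ge L^2=|O|$ for large $L$.

Otherwise, let $a$ be the number of blocks with $n_i\ge j$, and let $E=\sum_i(n_i-j)_+$. Feasibility at level $j-1$ and concavity give
$$a>B_j-1-B_{j-1}\ge Lb'(j/L)-1.$$
By the choice of $e$, these $a$ blocks contain no element of $W\setminus S$. Using (19),
$$|O\cap W|\le L(L-a)+aj+E\le p'B_j+L+E\le p'(|S|+1)+L.$$
This is at most $p|S|$ for large $L$, because $|S|=\Omega(L^2)$. □

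From now on the blocks have equal size $(K+o(1))L$ for a constant $K>1$, and $O$ is uniformly random subject to its block sizes. All parameters other than $L$ are fixed as $L\to\infty$, and the constants in $\Omega(\cdot)$ may depend on them.

**Lemma 6.2 (Transfer).** *Let $f$ be a random objective whose optimum over $\mathcal I$ is always at least $M_0>0$. Let $f^0$ be a fixed function such that $\Pr(f(s)\ne f^0(s))\le e^{-\Omega(L)}$ for every labeling $s$. Suppose that*
$$f^0(s)\le\frac1L\sum_iG(n_i/L),\qquad n_i=|\operatorname{supp}(s)\cap V_i|,$$
*where $G$ is continuously differentiable, concave and nondecreasing, with $G(0)=0$. Then an algorithm making $e^{o(L)}$ queries has coefficient at most $M_0^{-1}\int_0^1G'b'+o(1)$.*

*Proof.* Write $G(n_i/L)$ as a sum of the increments $G(j/L)-G((j-1)/L)$, which are nonnegative and nonincreasing. For a support in $\mathcal J$, summation by parts gives
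$$f^0(s)\le\frac1L\sum_{j=1}^L\Big[G\Big(\frac jL\Big)-G\Big(\frac{j-1}L\Big)\Big](B_j-B_{j-1})=\int_0^1G'b'+o(1).$$
A fixed set outside $\mathcal J$ has more than $t_0L^2$ elements, so it lies in $O$ with probability $e^{-\Omega(L^2)}$.

Assume that the algorithm queries both oracles on its output. Fix its random bits and run it on $(f^0,\mathcal J)$ up to its query bound. With probability $1-o(1)$, the instance $(f,\mathcal I)$ gives the same answer to every one of these queries. The output then has support in $\mathcal J$ and obeys the bound above. In all other cases its ratio to the optimum is at most one. Averaging shows that some instance has the claimed ratio. □

### 6.2 Two hard objectives

For $0<\eta<1$, let $\psi(u)=e^{-u}$ for $u\le\eta$, and $\psi(u)=e^{-\eta}(1+\eta-u)$ for $u\ge\eta$. This function is convex, decreasing and at most $e^{-u}$. Its zero is at $1+\eta$.

**Signed objectives.** Fix $c\in(0,1]$ and put $A=1+(r-1)c$. Take an integer $K>\max\{1,2\eta^{-1}\ln(1/\eta)\}$ and blocks of size $KL$. In block $i$, let $Lu_i$ and $Lv_i$ count the elements with label 1 inside and outside $O$. Let $Lw_i$ count the elements with other labels. Define
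$$f=\frac1L\sum_i\Big[A\min\{1-\eta,\ 1-\psi(u_i)e^{-v_i}\}-(r-1)c(u_i+v_i)+cw_i\Big].$$

For $u\le1$, both partial derivatives of $1-\psi(u)e^{-v}$ are nonnegative and nonincreasing in both variables. Truncation preserves monotone submodularity, so $f$ is OSM. Label 1 has marginal at least $-(r-1)c/L^2$, and every other label has marginal $c/L^2$. Thus (1) holds for every $k\ge r$. Giving label 1 to all of $O$ has value $1-A\eta$.

Obtain $f^0$ by replacing $\psi(u)$ with $e^{-u}$. It does not depend on $O$. If $u_i+v_i\ge\ln(1/\eta)$, the minimum equals $1-\eta$ in both functions. Otherwise $\mathbb Eu_i\le\eta/2$, so Hoeffding's inequality gives $u_i\le\eta$ except with probability $e^{-\Omega(L)}$. The two functions then agree on block $i$.

Maximizing over the number of label-1 elements bounds each block of $f^0$ by $G_c(n_i/L)$, where $G_c(0)=0$ and
$$G_c'(t)=\max\{Ae^{-t}-(r-1)c,\ c\}.\tag{20}$$
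Apply Lemma 6.2, then let $\eta\to0$ and $p'\to p$. Every polynomial-query coefficient on the signed class is at most $\int_0^1G_c'b'$, with $p'=p$ in the definition of $b$.

**Nonnegative objectives.** Take blocks of size $\lfloor(1+\eta/4)L\rfloor$ and put $k_0=\lceil8/\eta\rceil$. Give each element of $O$ an independent uniform hidden label in $[k_0]$. In block $i$, let $Lu_i/4$ count the elements of $O$ carrying their hidden label. Let $Lv_i/4$ count all other elements labeled in $[k_0]$, and let $Lw_i$ count those with larger labels. Define
$$f=\frac1L\sum_i\Big[\frac{\Phi(u_i,v_i)}4+\eta w_i\Big],\qquad\Phi(u,v)=\begin{cases}1-\psi(u)e^{-v},&u\le1+\eta,\\1-\psi(u)(1-v),&u\ge1+\eta.\end{cases}$$

The function $\Phi$ is continuous. Across $u=1+\eta$, its $v$-derivative changes from $\psi(u)e^{-v}\ge0$ to $\psi(u)\le0$. Its $u$-derivative changes from $-\psi'(u)e^{-v}$ to $e^{-\eta}(1-v)$. Both derivatives are nonincreasing in both variables, so $f$ is OSM.

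Nonnegativity needs checking only when $u>1+\eta$ and $v>1$. There, $u+v\le4+\eta$ gives
$$\Phi\ge1-(u-1-\eta)(v-1)\ge0.$$
Labels in $[k_0]$ have marginal at least $-4/L^2$, and the others have marginal $\eta/L^2$. Thus (1) holds whenever $k\ge r\ge k_0(1+4/\eta)$.

The hidden labeling has value $\Phi(4,0)/4\ge1-\eta$. A fixed query has $\mathbb Eu_i\le\eta/2$, so all $u_i\le\eta$ except with probability $e^{-\Omega(L)}$. In that case $\Phi(u_i,v_i)=1-e^{-(u_i+v_i)}$, which does not depend on the hidden data. Lemma 6.2 applies with
$$M_0=1-\eta,\qquad G'(t)=e^{-4t}+\eta.\tag{21}$$

### 6.3 Evaluating the bounds

For $p'=p$ we have $0\le b'\le1$ and $\int_0^1b'=1/p$. Bernoulli's inequality gives $b'(t)\le(1-t)^{p-1}$ for $t>p^{-2}$. For $t\le p^{-2}$, we have $b'(t)=1\le(1-t)^{p-1}+pt$. Consequently, whenever $0\le G'\le1$,
$$\int_0^1G'b'\le e^{1/p}\int_0^\infty G'e^{-(p-1)t}dt,\qquad\int_0^1G'b'\le\int_0^1G'(1-t)^{p-1}dt+p^{-3}.\tag{22}$$
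The integrals of $1$, $t$ and $t^2$ against $(1-t)^{p-1}$ are $1/p$, $1/(p(p+1))$ and $O(p^{-3})$.

*Proof of Theorem 2.1(b).* By (20), $G_c'-c$ starts at $1-c$ and has slope at most $-rc$ while it is positive. Hence
$$\int_0^1G_c'b'\le\frac cp+\frac1{2rc}.$$
For $r\ge p$, taking $c=\sqrt{p/(2r)}$ gives $\sqrt{2/(pr)}$. By (3), this is $(1+O(\sqrt{p/r}))\Gamma$.

For the other estimate, choose $c=1/(re^{t_*}-r+1)$ with $t_*=\tau/p$. The two branches of (20) then meet at $t_*$, and
$$\int_0^\infty G_c'e^{-(p-1)t}dt=\Gamma+c\Big[\frac{e^{-\tau+\tau/p}}{p-1}-(r-1)\int_0^{t_*}e^{-pt}(e^t-1)\,dt\Big].$$
By $e^t-1\ge t$ and (2), the subtracted term is at least $e^{-\tau}/p$. Since $\tau\le\ln(2p)$, the bracket is at most $O(e^{-\tau}(1+\tau)/p^2)=O(p^{-2})$. Moreover $c\le1$, and for $\tau\le1$,
$$c\le\frac p{r\tau}\le\frac{e^\tau-1-\tau}\tau\le\tau.$$
Thus $c=O(p\Gamma)$, and the first inequality in (22) gives $(1+O(1/p))\Gamma$. □

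*Proof of Theorem 2.1(c).* Use the same formula for $c$ with $t_*=3p^{-1}\ln p$. For fixed $r$, we have $A=r-O_r(p^{-1}\log p)$ and
$$G_c'(t)\le1-At+At^2/2+r\,\mathbf 1[t>t_*].$$
The second inequality in (22) bounds the coefficient by $1/p-r/p^2+O_r(p^{-3}\log p)$. Take reciprocals. □

*Proof of the lower bound in Theorem 2.2.* In (21), take $\eta=p^{-3}$ and let $p'\to p$. Since $e^{-4t}\le1-4t+8t^2$, the second inequality in (22) bounds the coefficient by $1/p-4/p^2+O(p^{-3})$. Take reciprocals. □

## 7 Conclusion

One exponential horizon governs both rounding and hardness on $p$-systems. It gives the asymptotic threshold $\Gamma(p,r)$ for signed objectives, identifies $r=o(p)$ as the range in which Random-root is optimal, and yields the additive constant $4$ for nonnegative objectives with many labels.

The thresholds are asymptotic. They do not determine the exact coefficient when $p$ and $r$ are both fixed, and we prove no improvement on Random-root for $r=2$. The signed hard instances take negative values, so the optimal additive constant for nonnegative $k$-submodular objectives is not settled here. The lower bounds also use general $p$-systems, and their analogues for $p$-extendible systems are left open.
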